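# A Sharp Lower Bound on the Gradient Norm for Fixed-Coefficient Methods with Inexact Gradient on High-Dimensional Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—When gradients carry an additive error of norm at most $\Delta$, the gradient method with a stopping rule finds a point with gradient norm $O(\Delta)$. We show that no method with coefficients fixed in advance has such a guarantee, whatever step sizes, momentum, averaging, and number of iterations it uses. Consider $L$-smooth $\mu$-strongly convex functions ($\mu\ge0$) in unrestricted dimension, let $R\ge\Delta/L$ bound the initial distance to a solution, and put $K=\min\{L/\mu,LR/\Delta\}$. The best worst-case squared gradient norm at the output of a fixed-coefficient method equals $\Delta^2(\frac12\ln K+O(1))$. To guarantee $O(\Delta)$ by selecting among preassigned iterates, one needs $K^{\Omega(1)}$ of them. The same leading term, $\frac12\Delta^2\ln(L_0/\mu)$ as $\mu\to0$, describes the worst-case limiting behavior of the gradient method of Ablaev et al. when it is run without stopping on convex $(L_0,L_1)$-smooth functions with the Polyak–Łojasiewicz condition.

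*Keywords*: $\Delta$-inexact gradient, lower bound, stopping rule, fixed-coefficient method, $(L_0,L_1)$-smooth function, performance estimation

## 1. INTRODUCTION

In large-scale optimization, gradients are often available only up to a systematic error $\Delta$. The gradient norm is then a convenient measure of quality, since it can be observed to within $\Delta$. The natural target is a point with gradient norm of order $\Delta$.

Ablaev et al. [1] studied this setting for $(L_0,L_1)$-smooth functions, a class introduced in [2]. Their Remark 2 and Theorem 2 bound the time until *some* iterate has an inexact gradient of norm below $5\Delta$. They also point out that errors destroy the monotonicity of the gradient norm, which holds for convex functions and exact gradients [3, Lemma 3.2]. This raises two questions. How far can the gradient norm rise again? Can a better choice of step sizes, momentum, or averaging give an $O(\Delta)$ guarantee at an iterate named in advance?

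We first recall the closest results.

Error accumulation and early stopping were analyzed in [4–6], mainly in terms of function values. For relative errors, a lower bound on the convergence rate was recently obtained in [7] using quadratic functions. For unbiased stochastic gradients, the number of samples needed to make the gradient small contains an unavoidable logarithm [8], but there is no error floor. Lower bounds for $(L_0,L_1)$-smooth problems with an exact oracle are given in [9].

Methods with fixed coefficients are the subject of performance estimation [10, 11]. With exact gradients, such a method is minimax optimal for the function value among all deterministic first-order methods in high dimension [12, 13]. Another one decreases the gradient norm at the optimal rate [14].

In nonsmooth optimization, the last iterate loses a logarithmic factor in function value under standard step sizes [15–17]. That loss disappears when the steps are tuned to a known horizon [17, 18]. See [19, 20] for recent limits on last-iterate guarantees.

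Here we prove a logarithmic loss that no tuning of fixed coefficients and no number of iterations can remove. Let $K=\min\{L/\mu,LR/\Delta\}$.

- Every fixed-coefficient method with $N$ queries has an $L$-smooth $\mu$-strongly convex instance, of dimension at most $2N+2$, with $\|\nabla f(x_N)\|^2\ge\Delta^2(\frac12\ln K-6)$ (Theorem 1). For $K\ge1$, the plain gradient method matches this up to $O(\Delta^2)$ (Corollary 1).
- For the best of $s$ preassigned iterates, the worst-case squared gradient norm is at least $\Delta^2\big(\frac{\ln K}{200\ln 2s}-1\big)$ (Theorem 2).
- The step size of [1, Section 3] depends on the observed gradient, so it needs a separate analysis. On convex functions with the Polyak–Łojasiewicz (PL) condition, it obeys the same law to leading order (Theorems 3 and 4, Corollary 2).

We know of no earlier lower bound for this whole family of methods, valid for all $N$, that exceeds the order $\Delta$.

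Several tools are borrowed. The semidefinite formulation comes from [10, 11], and its multipliers form a matrix of the kind used in stability theory [21]. The coefficients of the method are eliminated as in the easy half of Arveson's distance formula [22]. The remaining inequality is tested on equilibrium potentials of a nonreversible Markov chain (see, e.g., [23]); this step appears to be new. The upper bound is related in spirit to the suffix arguments of [15, 17], and the explicit example uses one coordinate per time step, as in [16, 17].

## 2. PROBLEM STATEMENT AND NECESSARY BACKGROUND

We minimize a differentiable convex function $f:\mathbb R^n\to\mathbb R$ with a minimizer $x_*$ and minimum $f^*$. The norm is Euclidean, and $C$ denotes absolute constants. At a query point $x_k$, the method receives an arbitrary vector $p_k$ with

$$\|p_k-\nabla f(x_k)\|\le\Delta,\qquad \Delta>0. \tag{1}$$

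A *run* is a trajectory generated by such answers.

**Definition 1** (see [1]). Let $L_0>0$, $L_1\ge0$, and $\ell(x)=L_0+L_1\|\nabla f(x)\|$. The function $f$ is $(L_0,L_1)$-smooth if $\|\nabla f(y)-\nabla f(x)\|\le\ell(x)\|y-x\|$ whenever $L_1\|y-x\|\le1$. For $L_1=0$, it is called $L_0$-smooth.

We exclude $L_0=0$ because in that case a function with a stationary point is constant. By [1, Lemma 1], for $L_1\|y-x\|\le1$,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\ell(x)\|y-x\|^2. \tag{2}$$

For $0\le\mu\le L$ and $R>0$, let $\mathcal F(\mu,L,R)$ be the class of problems, in any dimension, in which $f$ is $L$-smooth and $\mu$-strongly convex and $\|x_0-x_*\|\le R$. Put

$$K=\min\{L/\mu,\ LR/\Delta\},$$

where $L/0=\infty$. These functions are $(L,L_1)$-smooth for all $L_1$ and $\rho$-quasar-convex for all $\rho\in(0,1]$. For $\mu>0$, they also satisfy the PL condition

$$f(x)-f^*\le\|\nabla f(x)\|^2/(2\mu). \tag{3}$$

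Thus, lower bounds for this class with $\mu>0$ apply to the class of [1, Section 3].

**Definition 2.** A *fixed-coefficient method* has the form

$$x_k=x_0-\sum_{i<k}h_{ki}p_i,\qquad k=1,\dots,N. \tag{4}$$

The number $N$ and the real numbers $h_{ki}$ may depend on $\mu,L,R,\Delta$, but not on the answers.

**Example 1.** The form (4) includes gradient descent with any step schedule, the heavy ball method, Nesterov's methods, scheduled restarts, quadratic regularization, and weighted averaging of iterates. Several such methods run in parallel again form a method (4).

**Example 2.** The method of [1, Section 3] is

$$x_{k+1}=x_k-\eta_kp_k,\qquad \eta_k=\frac{\alpha}{L_0+L_1(\|p_k\|+\Delta)},\qquad\alpha\in(0,1]. \tag{5}$$

It has the form (4) when $L_1=0$.

Section 3 proves the lower bounds for all methods (4). Section 4 studies the method (5) and shows that the first of these bounds is sharp.

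## 3. LOWER BOUNDS FOR FIXED-COEFFICIENT METHODS

Fix a method (4) and a nonempty set $S\subset\{0,\dots,N\}$ of candidate outputs. We make two reductions.

First, both theorems of this section are trivial for $K<8$, so let $K\ge8$. Rescale $x$ and $f$ so that $L-\mu=1$ and $\Delta=1$, and then replace $R$ by $\min\{R,1/\mu\}$. Since now $L\le2$, we have

$$\mu R\le1,\qquad R\ge K/2\ge4. \tag{6}$$

Second, we may assume that the rows of $(h_{ki})$, padded with zeros and including the zero row $k=0$, are pairwise distinct. Indeed, if rows $i<j$ coincide, then $x_j=x_i$, and we give the answer $p_j=p_i$. Index $j$ can then be deleted, after adding its column to column $i$ and replacing $j$ by $i$ in $S$. We repeat this while possible.

Let the index $-1$ stand for the minimizer, and put $I=\{-1,0,\dots,N\}$. Nonnegative weights $\lambda_{ij}$, $i\ne j\in I$, are *balanced* if $\sum_j\lambda_{ij}=\sum_j\lambda_{ji}$ for each $i$. For such weights and $g\in\mathbb R^I$, define

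$$(\mathcal Mg)_i=\sum_j\lambda_{ij}(g_i-g_j),\qquad \mathcal E(g)=\sum_ig_i(\mathcal Mg)_i=\frac12\sum_{i,j}\lambda_{ij}(g_i-g_j)^2 .$$

Balance gives $\sum_i(\mathcal Mg)_i=0$. We call $g$ *harmonic* at $i$ if $(\mathcal Mg)_i=0$.

**Lemma 1.** *There exist balanced weights $\lambda_{ij}$, a probability vector $\pi$ on $S$, and numbers $\nu,w_0,\dots,w_{N-1}\ge0$ with the following properties, where $V=\nu R^2+\sum_kw_k$.*

*(a) For every $v<V$, some run on a problem from $\mathcal F(\mu,L,R)$ of dimension $2N+2$ has $\min_{i\in S}\|\nabla f(x_i)\|^2>v$.*

*(b) Let $0\le m\le N$ and $\xi\in\mathbb R$. If $g\in\mathbb R^I$ is harmonic at all $i>m$ and $g_{-1}=0$, then*

$$\sum_{i\in S}\pi_ig_i^2+\xi\sum_j\lambda_{-1,j}\,g_j\le\mathcal E(g)+\sum_{0\le k<m}w_k(g_k+\mu\xi)^2+\nu\xi^2. \tag{7}$$

**Proof.** Take vectors $x_0,p_0,\dots,p_{N-1},g_0,\dots,g_N$ and real numbers $v$ and $F_i$, $i\in I$, as variables. Define $x_k$ by (4), and set $x_{-1}=g_{-1}=0$ and $y_i=x_i-g_i$. Maximize $v$ subject to

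$$\begin{gathered}v\le\|g_i\|^2\ \ (i\in S),\qquad \|x_0\|^2\le R^2,\qquad \|p_k-g_k-\mu x_k\|^2\le1\ \ (0\le k<N),\\ Q_{ij}:=F_i-F_j-\langle g_j,y_i-y_j\rangle\ge0\quad(i\ne j\in I).\end{gathered} \tag{8}$$

This is a semidefinite program in $v$, the numbers $F_i$, and the Gram matrix of the $2N+2$ vectors.

Each feasible point yields a run. The function $F(y)=\max_j\{F_j+\langle g_j,y-y_j\rangle\}$ has $g_i\in\partial F(y_i)$. Its Moreau envelope $\hat f(x)=\min_y\{F(y)+\frac12\|x-y\|^2\}$ is convex and 1-smooth, and $\nabla\hat f(x_i)=g_i$. Hence $f=\hat f+\frac\mu2\|\cdot\|^2$ belongs to the class, has minimizer $0$, and satisfies (1). Since $\langle g_i,x_i\rangle\ge0$, we have $\|\nabla f(x_i)\|\ge\|g_i\|$. Also, $\|g_k\|\le\|x_k\|$, so all feasible vectors are bounded by induction on $k$, and the optimal value is finite.

The program is strictly feasible. Choose $x_0,p_0,\dots,p_{N-1}$ small and linearly independent, so that the points $x_i$, $i\in I$, are distinct. Set $g_i=x_i/2$, $F_i=\frac12\|y_i\|^2$, and $v=-1$. Then $Q_{ij}=\frac12\|y_i-y_j\|^2>0$.

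By Slater's theorem, the four groups of constraints in (8) have nonnegative multipliers $\pi_i,\nu,w_k,\lambda_{ij}$ for which the supremum of the Lagrangian equals the optimal value. The Lagrangian is the constant $V$ plus a linear form on a cone. Therefore, this form is nonpositive and the optimal value is $V$. This proves (a).

Since $v$ and the $F_i$ are free, $\sum\pi_i=1$ and the weights are balanced. Consequently, $\sum\lambda_{ij}Q_{ij}=\sum_i\langle y_i,(\mathcal Mg)_i\rangle$. For scalar data, nonpositivity of the form reads

$$\sum_{i\in S}\pi_ig_i^2+\sum_{i\ge0}x_i(\mathcal Mg)_i-\mathcal E(g)\le\sum_kw_k(p_k-g_k-\mu x_k)^2+\nu x_0^2 .$$

These data need not satisfy (8). Take $x_0=\xi$ and $p_k=0$ for $k<m$, and define $p_k=g_k+\mu x_k$ recursively for $k\ge m$. Then $x_i=\xi$ for $0\le i\le m$, while $(\mathcal Mg)_i=0$ for $i>m$. Thus,

$$\sum_{i\ge0}x_i(\mathcal Mg)_i=-\xi(\mathcal Mg)_{-1}=\xi\sum_j\lambda_{-1,j}g_j,$$

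and (7) follows. ∎

Inequality (7) does not contain the coefficients $h_{ki}$. It remains to choose test functions that work for arbitrary balanced weights.

Consider the directed graph with an edge $i\to j$ whenever $\lambda_{ij}>0$. By balance, each of its weakly connected components is strongly connected. Let $\mathcal V$ be the component of $-1$. Applying (7) with $m=0$ and $\xi=0$ to the indicator of $I\setminus\mathcal V$ shows that $\pi$ is supported in $\mathcal V$. From now on, all functions vanish outside $\mathcal V$, so they are harmonic there.

We use the maximum principle: if $u\ge0$ on a nonempty set $A\subset\mathcal V$ and $\mathcal Mu\ge0$ outside $A$, then $u\ge0$. Indeed, a negative minimum would propagate along edges to $A$. In particular, any values on $A$ have a unique extension that is harmonic outside $A$.

Introduce the following notation.

- $A_m=\{i\in\mathcal V:i\le m\}$, and $H_m\varphi$ is the harmonic extension of $\varphi|_{A_m}$. The operator $H_m$ is linear and preserves order.
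- For nonempty $B\subset\mathcal V\setminus A_k$, the function $\varphi^{B,k}$ equals $1$ on $B$, equals $0$ on $A_k$, and is harmonic elsewhere. We write $\varphi^{o,k}$ when $B=\{o\}$.
- The *capacity* of $o\in\mathcal V\setminus\{-1\}$ is $c_k(o)=(\mathcal M\varphi^{o,k})_o$ for $-1\le k<o$, and $c_k(o)=\infty$ for $k\ge o$.
- $q(\varphi)=\sum_i\max\{(\mathcal M\varphi)_i,0\}$. This functional is sublinear.

**Lemma 2.** *(a) The function $\varphi^{B,k}$ takes values in $[0,1]$, is nondecreasing in $B$, and is nonincreasing in $k$. The capacity $c_k(o)$ is positive and nondecreasing in $k$. Moreover,*

$$c_{-1}(o)=\sum_j\lambda_{-1,j}\varphi^{o,-1}_j,\qquad q(\varphi^{B,k})\le\sum_{o\in B}c_k(o).$$

*(b) If $k\le m$ and $k<o$, then*

$$H_m\varphi^{o,k}=\varphi^{o,k}-\frac{c_k(o)}{c_m(o)}\varphi^{o,m},$$

*where the last term is zero for $m\ge o$.*

*(c) If $\varphi\ge0$ everywhere and $\mathcal M\varphi\ge0$ outside $A_m$, then $0\le H_m\varphi\le\varphi$ and $\mathcal E(H_m\varphi)\le q(\varphi)\max\varphi$.*

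**Proof.** (a) The range and monotonicity of $\varphi^{B,k}$ follow from the maximum principle. We have $\mathcal M\varphi^{B,k}\le0$ outside $B$, and

$$(\mathcal M\varphi^{B,k})_o=\sum_j\lambda_{oj}(1-\varphi_j^{B,k}),\qquad o\in B.$$

This gives the monotonicity of $c_k(o)$ and the bound on $q$. For $k<o$, connectivity gives $c_k(o)=\mathcal E(\varphi^{o,k})>0$. The formula for $c_{-1}(o)$ follows from $\sum_i(\mathcal M\varphi^{o,-1})_i=0$.

(b) The right-hand side agrees with $\varphi^{o,k}$ on $A_m$. It is harmonic at every other vertex, including $o$ when $o>m$.

(c) Put $g=H_m\varphi$ and $u=\varphi-g$. Both are nonnegative by the maximum principle. Since $u=0$ on $A_m$, the numbers $-(\mathcal Mu)_i$, $i\in A_m$, are nonnegative. Their sum is

$$\sum_{i\notin A_m}(\mathcal Mu)_i=\sum_{i\notin A_m}(\mathcal M\varphi)_i.$$

As $\mathcal Mg=\mathcal M\varphi-\mathcal Mu$ vanishes outside $A_m$, we obtain $q(g)\le q(\varphi)$. Finally, $\mathcal E(g)\le q(g)\max g$. ∎

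The idea is now as follows. The initial condition forces $c_{-1}(o)$ to be roughly $1/K$ or smaller. As $k$ grows, the capacity must rise to order one. By (7), each doubling requires a fixed amount of the weight $\sum w_k$.

**Theorem 1.** *Let $0\le\mu\le L$ and $L,R,\Delta>0$. For every fixed-coefficient method* (4)*, there are a problem from $\mathcal F(\mu,L,R)$ of dimension at most $2N+2$ and a run such that*

$$\|\nabla f(x_N)\|^2\ge\Delta^2\left(\tfrac12\ln K-6\right).$$

**Proof.** After the reductions, $S=\{o\}$ for some $o$. Write $\varphi^k=\varphi^{o,k}$, $c_k=c_k(o)$, and $c=c_{-1}$. For $t>c$, let $m(t)=\min\{k:c_k\ge t\}$, so that $0\le m(t)\le o$. Put

$$W_0=\sum_{k:\,c_k<2c}w_k,\qquad W_1=\sum_{k:\,c_k\ge2c}w_k,\qquad X=1+W_0+\nu R^2 .$$

Then $V=W_1+X-1$.

We first bound $c$. Take $m=m(2c)$ and $g=H_m\varphi^{-1}$. Lemma 2 gives

$$\tfrac12\varphi^{-1}\le g\le1,\qquad \mathcal E(g)\le c,\qquad \sum_j\lambda_{-1,j}g_j\ge c/2.$$

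Since $\mu R\le1$, inequality (7) with $\xi=R$ yields $Rc/2\le c+4W_0+\nu R^2$. As $R\ge4$,

$$c\le16X/R. \tag{9}$$

Next, fix $t>c$ and put

$$m=m(t),\qquad\varphi=\int_c^t\varphi^{m(r)-1}\,dr,\qquad g=H_m\varphi .$$

The integral is a finite nonnegative combination of the functions $\varphi^k$ with $k<m$. Since $c_{m(r)-1}<r$, we have $q(\varphi)\le t^2/2$. Also, $\max\varphi\le t$. Lemma 2 therefore gives

$$\mathcal E(g)\le\frac{t^3}2,\qquad g_o\ge\int_c^t\Big(1-\frac rt\Big)dr=\frac t2\Big(1-\frac ct\Big)^2 .$$

In particular, $g_o^2\ge t^2/4-ct$. If $r>c_k$, then $k\le m(r)-1$, and the integrand vanishes at the vertex $k$. Hence $0\le g_k\le\varphi_k\le c_k$. Inequality (7) with $\xi=0$ now gives

$$\frac{t^2}4-ct-\frac{t^3}2\le\sum_{k:\,c_k<t}w_kc_k^2. \tag{10}$$

Let $t_0=2c\sqrt X$. If $t_0<1$, multiply (10) by $2/t^3$ and integrate over $[t_0,1]$:

$$\frac12\ln\frac1{t_0}-\frac{2c}{t_0}-1\le\sum_{k:\,c_k<1}\frac{w_kc_k^2}{\max\{c_k,t_0\}^2}\le W_1+\frac{4c^2W_0}{t_0^2}\le W_1+1 .$$

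Thus, $W_1\ge\frac12\ln(1/t_0)-3$, and this is trivially true for $t_0\ge1$ as well. By (6) and (9), $t_0\le64X^{3/2}/K$. Using $X-1\ge\ln X\ge0$, we conclude that

$$V\ge\tfrac12\ln K-\tfrac12\ln64-3+\left(X-1-\tfrac34\ln X\right)>\tfrac12\ln K-6 .$$

Lemma 1(a) completes the proof. ∎

The next result allows the method to choose its output among several iterates after the run.

**Theorem 2.** *Under the assumptions of Theorem 1, let $S\subset\{0,\dots,N\}$ be a set of $s\ge1$ indices fixed in advance. Then there are a problem from $\mathcal F(\mu,L,R)$ of dimension at most $2N+2$ and a run such that*

$$\min_{k\in S}\|\nabla f(x_k)\|^2\ge\Delta^2\left(\frac{\ln K}{200\ln(2s)}-1\right).$$

**Proof.** Put $\Lambda=\sum_j\lambda_{-1,j}$ and $\sigma=\log_2(2s)$. By Lemma 2, $0<c_{-1}(o)\le\Lambda$ for every $o$ with $\pi_o>0$. Apply (7) to the indicator of $\mathcal V\setminus\{-1\}$ with $m=N$ and $\xi=R$. This gives $(R-1)\Lambda\le4V$, so

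$$\Lambda\le16V/K. \tag{11}$$

Let $J=\lfloor\log_2(1/(s\Lambda))\rfloor$. We claim that

$$J/24\le1+8\sigma V. \tag{12}$$

We may assume $J\ge1$. For each $o$ with $\pi_o>0$ and each $l=0,\dots,J$, place a mark $(o,l)$ at the position

$$\min\{k:c_k(o)>2^l\Lambda\}\in\{0,\dots,o\}.$$

Sort all marks by position, breaking ties in increasing order of $l$, and give them ranks $0,1,\dots$. Let $z(r)$ be the position of the mark of rank $r$, extended as a constant beyond the last rank.

A *link* $(o,l)$, where $l<J$, is the interval between the ranks of $(o,l)$ and $(o,l+1)$. There are at most $2sJ$ marks. Hence, for each $o$, at least $J/2$ links have length at most $4s$, and we keep only these.

Assign each kept link of length in $(2^{d-1},2^d]$ to one *block* $[i2^d,(i+2)2^d]$, with integer $i\ge0$, that contains it. The level $d$ takes at most $\lceil\log_24s\rceil+1\le4\sigma$ values. A block receives at most three links with the same $o$, so each $o$ occurs in at least $J/6$ blocks.

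Consider a block $[a,b]$ that receives a link, and let $B$ be the set of vertices $o$ occurring in it. Put

$$k=z(a)-1,\qquad m=z(b),\qquad g=H_m\varphi^{B,k}.$$

For an assigned link $(o,l)$, we have $k<o$, $c_k(o)\le2^l\Lambda$, and $c_m(o)>2^{l+1}\Lambda$. By Lemma 2, $g_o\ge(H_m\varphi^{o,k})_o\ge\frac12$. Moreover, $0\le g\le1$ and $g=0$ on $A_k$. Inequality (7) with $\xi=0$ and Lemma 2(a,c) give

$$\frac14\sum_{o\in B}\pi_o\le\sum_{o\in B}c_k(o)+\sum_{z(a)\le j<z(b)}w_j .$$

Sum over these blocks. The left-hand sides total at least $J/24$. The capacities total at most $s\sum_{l<J}2^l\Lambda\le1$. Each $w_j$ appears at most twice per level. This proves (12).

By (11) and $\log_2V\le V$, we have $J\ge\log_2K-4-\sigma-V$. Together with (12), this gives

$$\log_2K\le28+\sigma+V+192\sigma V<200\sigma(V+1).$$

It remains to apply Lemma 1(a). ∎

*Remark 1.* A guarantee $\min_{k\in S}\|\nabla f(x_k)\|\le A\Delta$ thus requires $s\ge\frac12K^{1/(200(A^2+1))}$. For example, testing a stopping rule at polylogarithmically many preassigned iterations cannot give a constant $A$.

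*Remark 2.* The value of (8) is approached by strictly feasible points, for which the $x_k$ are distinct. Both theorems therefore hold even if the inexact gradient must be a function of the query point.

*Remark 3.* Quadratic functions cannot give Theorem 1. For a convex $L$-smooth quadratic and the step $1/L$, the gradient at the average of $x_0,\dots,x_{N-1}$ equals the average gradient. Its norm is at most $\Delta+L\|x_0-x_N\|/N\le2\Delta+2LR/N$.

## 4. THE GRADIENT METHOD FOR CONVEX $(L_0,L_1)$-SMOOTH FUNCTIONS

Let $f$ be convex and $(L_0,L_1)$-smooth, and consider any run of (5). In this section,

$$f_k=f(x_k),\qquad g_k=\nabla f(x_k),\qquad e_k=p_k-g_k,\qquad\delta_k=g_k-g_{k+1}.$$

Note that $\eta_k\ell(x_k)\le1$ and $L_1\|x_{k+1}-x_k\|\le1$.

**Lemma 3.** *At each iteration,*

$$f_k-f_{k+1}\ge\eta_k\left(\langle g_{k+1},p_k\rangle+\tfrac12\|\delta_k\|^2\right), \tag{13}$$

$$\|g_{k+1}\|^2-\|g_k\|^2\le2\Delta\|\delta_k\|-\tfrac12\|\delta_k\|^2\le2\Delta^2, \tag{14}$$

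$$f_k-f_{k+1}\ge\tfrac12\eta_k\left(\|g_k\|^2-\|e_k\|^2\right). \tag{15}$$

*If $\|g_k\|\ge\Gamma\ge3\Delta$, then*

$$f_k-f_{k+1}\ge\frac{4\alpha\Gamma^2}{15(L_0+L_1\Gamma)}. \tag{16}$$

**Proof.** Let $L_1\|x-y\|\le1$ and $d=\nabla f(x)-\nabla f(y)$. The point $x'=x-d/\ell(x)$ satisfies $L_1\|x'-x\|\le1$. Bound $f(x')$ above by (2) and below by convexity at $y$. This gives (cf. [3, Lemma 2.2])

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac{\|d\|^2}{2\ell(x)}.$$

The choice $(x,y)=(x_k,x_{k+1})$ proves (13).

Add the inequality with the two points exchanged, and use $\ell(x_{k+1})\le2\ell(x_k)$. We obtain $\langle\delta_k,p_k\rangle\ge\frac34\|\delta_k\|^2$. Then (14) follows from the identity

$$\|g_{k+1}\|^2-\|g_k\|^2=\|\delta_k\|^2-2\langle\delta_k,p_k\rangle+2\langle\delta_k,e_k\rangle .$$

By (2), $f_k-f_{k+1}\ge\eta_k(\langle g_k,p_k\rangle-\frac12\|p_k\|^2)$, which is (15). If $\|g_k\|\ge3\Delta$, then $\eta_k\ge3\alpha/(5\ell(x_k))$ and $\|g_k\|^2-\Delta^2\ge\frac89\|g_k\|^2$. Since $t^2/(L_0+L_1t)$ increases in $t\ge0$, (16) follows. ∎

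Summing (14) bounds the growth of $\|g_k\|^2$ by $2N\Delta^2$. The next lemma replaces $N$ by a logarithm.

**Lemma 4.** *Let $j<N$ and $\|g_N\|\ge\|g_{N-1}\|$. Suppose that $\eta_k\le\beta\eta_{k+1}$ for $j\le k\le N-2$, where $1\le\beta\le2$. Put $\tau_k=\sum_{i=k}^{N-1}\eta_i$. Then*

$$\|g_N\|^2\le\|g_j\|^2+\Delta^2\left(11+\frac{\beta^2}2\ln\frac{2\tau_j}{\eta_{N-1}}\right).$$

**Proof.** For $k<N$, define

$$v_k=\frac{x_k-x_N}{\tau_k},\qquad r_k=g_k-v_k,\qquad\Phi_k=\frac{2(f_k-f_N)}{\tau_k}-\|v_k\|^2 .$$

Convexity gives

$$(f_k-f_N)/\tau_k\le\langle g_k,v_k\rangle,\qquad\text{and hence}\qquad\Phi_k\le\|g_k\|^2. \tag{17}$$

By (14) and the assumption on the last step, $\|\delta_{N-1}\|\le4\Delta$. Since $v_{N-1}=p_{N-1}$, inequality (13) gives

$$\Phi_{N-1}\ge\|g_N\|^2-2\langle\delta_{N-1},e_{N-1}\rangle-\|e_{N-1}\|^2\ge\|g_N\|^2-9\Delta^2. \tag{18}$$

This settles the case $j=N-1$.

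For $j\le k\le N-2$, put $\theta=\eta_k/\tau_k$, $a_k=\eta_k/\tau_{k+1}=\theta/(1-\theta)$, and $d=p_k-v_{k+1}$. Then

$$v_k=v_{k+1}+\theta d,\qquad d=r_{k+1}+\delta_k+e_k,\qquad r_k=(1-\theta)d-e_k .$$

Using (13), and (17) at the index $k+1$, we obtain

$$\begin{aligned}\Phi_k-\Phi_{k+1}&\ge\theta\left(2\langle r_{k+1},d\rangle+\|\delta_k\|^2-\theta\|d\|^2\right)\\&=\theta\|r_{k+1}\|^2+2\theta\langle r_{k+1},e_k\rangle+a_k\|r_k\|^2-\theta a_k\|e_k\|^2 .\end{aligned}$$

Set $P_k=\Phi_k-a_k\|r_k\|^2$ and minimize over $r_{k+1}$. For $k=N-2$, this gives

$$P_{N-2}\ge\Phi_{N-1}-a_{N-2}\Delta^2\ge\Phi_{N-1}-2\Delta^2. \tag{19}$$

For $k\le N-3$, it gives

$$P_{k+1}-P_k\le\left(\frac{\theta^2}{\theta+a_{k+1}}+\theta a_k\right)\Delta^2=\frac{\eta_k^2\Delta^2}{(\eta_k+\eta_{k+1})\tau_{k+1}}. \tag{20}$$

Let $s_k=\tau_k-\eta_k/2$. Then

$$\ln\frac{s_k}{s_{k+1}}\ge\frac{2(s_k-s_{k+1})}{s_k+s_{k+1}}\ge\frac{2(\eta_k+\eta_{k+1})}{(3+\beta)\tau_{k+1}} .$$

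Since $\eta_k/(\eta_k+\eta_{k+1})\le\beta/(1+\beta)$ and $3+\beta\le(1+\beta)^2$, the right-hand side of (20) is at most $\frac12\beta^2\Delta^2\ln(s_k/s_{k+1})$. Sum over $k$ and use (18), (19), $P_j\le\|g_j\|^2$, and $s_j/s_{N-2}\le2\tau_j/\eta_{N-1}$. ∎

**Theorem 3.** *Let $f$ be convex and $(L_0,L_1)$-smooth, and let $N\ge1$. Every run of* (5) *satisfies*

$$\|\nabla f(x_N)\|^2\le\|\nabla f(x_0)\|^2+\Delta^2\left(\tfrac12\ln T+C(1+\ln T)^{2/3}\right) \tag{21}$$

*with $T=N$. If $f$ also satisfies the PL condition* (3)*, one may instead take*

$$T=1+\frac{L_0+L_1(\|\nabla f(x_0)\|+\Delta)}{\alpha\mu}.$$

*For $L_1=0$, the term $C(1+\ln T)^{2/3}$ may be replaced by $C$.*

**Proof.** Let $b\ge3$ and $\Gamma=\max\{\|g_0\|,b\Delta\}$. Keeping $T$ unchanged, replace $N$ by the first index at which $G=\max_{k\le N}\|g_k\|$ is attained. Since $\Gamma^2\le\|g_0\|^2+b^2\Delta^2$, it suffices to estimate $b^2+D$, where $D=(G^2-\Gamma^2)/\Delta^2$. We may assume $D>2$.

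Let $j$ be the smallest index such that $\|g_k\|>\Gamma$ for all $j\le k\le N$. Then $j\ge1$, and (14) gives $\|g_j\|^2\le\Gamma^2+2\Delta^2$. In particular, $j<N$.

We have $N-j\le3bT$. For the first choice of $T$, this is obvious. For the second, (3) gives $f_j-f^*\le11\Gamma^2/(18\mu)$, so (16) implies $N-j\le3(L_0+L_1\Gamma)/(\alpha\mu)\le3bT$.

If $L_1=0$, the steps are equal. Taking $b=3$ and $\beta=1$ in Lemma 4 gives $D\le13+\frac12\ln(18T)$, as required.

In general, for $j\le k<N$ we have $\|g_k\|\le\|p_k\|+\Delta\le\|g_k\|+2\Delta$ and, by (14), $\|g_{k+1}\|\le\|g_k\|+\Delta$. Thus, Lemma 4 applies with $\beta=1+3/b$, and $\eta_k/\eta_{N-1}\le2G/\Gamma$. Since $\ln(G/\Gamma)\le D/(2b^2)$, we get

$$D\le13+\frac12\Big(1+\frac3b\Big)^2\ln(12bT)+\frac D{b^2}.$$

The choice $b=3(1+\ln T)^{1/3}$ gives $D\le\frac12\ln T+Cb^2$, which proves (21). ∎

**Corollary 1.** *Let $0\le\mu\le L$ and $LR\ge\Delta>0$. Then*

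$$\inf_{N,\,(h_{ki})}\ \sup\ \|\nabla f(x_N)\|^2=\Delta^2\left(\tfrac12\ln K+O(1)\right),$$

*where the supremum is over all problems from $\mathcal F(\mu,L,R)$ and all runs of* (4)*, and the $O(1)$ term is bounded by an absolute constant. The upper bound is achieved by the gradient method with step $1/L$ and $N=2\lceil LR/\Delta\rceil$. On every run of this method, the iterate with the smallest $\|p_k\|$, $k<N$, has gradient norm at most $16\Delta$.*

**Proof.** The lower bound is Theorem 1. For the stated method, the exact gradient step is nonexpansive, so $\|x_k-x_*\|\le R+k\Delta/L\le5R$ for $k\le N$.

Suppose that $\|g_k\|>14\Delta$ for all $k<N$. By (15) and convexity,

$$f_k-f_{k+1}\ge\frac{3\|g_k\|^2}{8L}\ge\frac{3(f_k-f^*)^2}{200LR^2}.$$

So $1/(f_k-f^*)$ increases by at least $3/(200LR^2)$ per step, and $f_{N/2}-f^*<67R\Delta$. The remaining $N/2$ steps decrease $f$ by more than $73R\Delta$, which is impossible.

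Hence $\|g_k\|\le14\Delta$ for some $k<N$. By (1), this proves the last assertion. Theorem 3 with $L_1=0$, started at this $x_k$, applies with some $T\le4K$ and gives the upper bound. ∎

For $L_1>0$, Theorem 1 does not cover the method (5). The following explicit example does.

**Theorem 4.** *Let $0<\mu\le L_0$, $L_1\ge0$, $\alpha\in(0,1]$, and $\Delta>0$. There are an $L_0$-smooth $\mu$-strongly convex function of dimension at most $L_0/\mu$ and a run of* (5) *starting at its minimizer such that, for infinitely many $k$,*

$$\|\nabla f(x_k)\|^2\ge\Delta^2\left(\tfrac12\ln(L_0/\mu)-4\right).$$

**Proof.** We may assume $L_0/\mu\ge e^8$. Rescale so that $L_0-\mu=1$ and $\Delta=1$, and put $n=\lfloor1/\mu\rfloor$. For $l=4,\dots,n$, define $\gamma_l>0$ by

$$\gamma_l^2=\frac{l^2}{4(1+\mu l/2)^2}\left(\frac1{(l+3)^2}-\frac1{(l+4)^2}\right).$$

Let $\psi_l$ be the Huber function whose derivative is the projection onto $[-\gamma_l,\gamma_l]$. Define a function and a curve by

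$$f(x)=\sum_{l=4}^n\psi_l(x^{(l)})+\frac\mu2\|x\|^2,\qquad Y_l(t)=\gamma_l\,t\max\{1-t/l,0\},\quad0\le t\le n .$$

Then $Y(n)=0=x_*$.

For $t\in[2,n]$ and $h\in(0,1]$, put $p=(Y(t)-Y(t-h))/h$. We check that $p$ is an admissible answer at $Y(t)$. Let $\varepsilon_l=|p^{(l)}-\psi_l'(Y_l(t))|$.

- If $t\le l-2$, then $Y_l(t)\ge\gamma_l$ and $\varepsilon_l=\gamma_l(2t-h)/l$.
- If $l-2<t<l+1$, then $\varepsilon_l\le2\gamma_l\le2\gamma_l(t+2)/l$.
- If $t\ge l+1$, then $p^{(l)}=Y_l(t)=0$.

Adding $\mu Y_l(t)\le\mu\gamma_lt$ in the first two cases, we obtain

$$\|p-\nabla f(Y(t))\|^2\le(t+2)^2\sum_{l>t-1}\left(\frac1{(l+3)^2}-\frac1{(l+4)^2}\right)\le1 .$$

The vector $p$ is bounded and continuous in $h$, and $L_0\ge1$. By the intermediate value theorem, some $h\in(0,1]$ equals $\alpha/(L_0+L_1(\|p\|+1))$. With this answer, the method moves from $Y(t)$ to $Y(t-h)$. These steps are bounded away from zero, so the run starting at $Y(n)$ reaches a point $Y(t)$ with $t\in[2,3)$. At that point,

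$$\|\nabla f(Y(t))\|^2\ge\sum_{l=5}^n\gamma_l^2\ge\sum_{l=5}^n\frac{1-14/l-\mu l}{2l}\ge\frac12\ln\frac{n+1}5-\frac94\ge\frac12\ln\frac{L_0}\mu-4 .$$

Now supply exact gradients. By (15), the iterates converge to $0$. At a point $x$ sufficiently close to $0$, the answer $p=(L_0+L_1)x/(\alpha-L_1\|x\|)$ is admissible and moves the method exactly to $0$. The whole cycle can then be repeated. ∎

**Corollary 2.** *Fix $L_0>0$, $L_1\ge0$, $\alpha\in(0,1]$, and $\Delta>0$. As $\mu\to0$,*

$$\sup\ \limsup_{k\to\infty}\|\nabla f(x_k)\|^2=\left(\tfrac12+o(1)\right)\Delta^2\ln\frac{L_0}\mu,$$

*where the supremum is over all dimensions, all convex $(L_0,L_1)$-smooth functions satisfying* (3)*, and all runs of* (5)*.*

**Proof.** The lower bound is Theorem 4. By (16), every run has an iterate with $\|g_k\|\le3\Delta$. Apply Theorem 3 from that iterate, with $T\le1+(L_0+4L_1\Delta)/(\alpha\mu)$. ∎

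*Remark 4.* According to [1, Remark 5], the method eventually leaves the regime $\|\nabla f\|>L_0/L_1$, unless an acceptable accuracy has already been reached. Theorem 4 shows that this alternative is essential. For any $\Delta,L_1>0$ and sufficiently small $\mu$, the method without stopping can return to that regime infinitely often, even on a strongly convex function.

## 5. CONCLUSIONS

On smooth convex problems in unrestricted dimension, the guarantee that some iterate has a gradient of order $\Delta$ cannot be transferred to a prescribed iterate of any fixed-coefficient method. The best possible level is $\Delta\sqrt{\frac12\ln K+O(1)}$, and the plain gradient method attains it. Reaching $O(\Delta)$ by selection among preassigned iterates requires polynomially many candidates. For the $(L_0,L_1)$ step size of [1], the same leading constant describes the limiting behavior on convex PL functions.

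The lower bounds of Section 3 concern deterministic coefficients fixed in advance. They do not cover backtracking methods, such as Algorithm 1 of [1]. The exact dependence on $s$ in Theorem 2 and the optimal remainder in (21) for $L_1>0$ are left open.
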